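# Factor 2 Integrality Gaps for Lasserre Relaxations and Small Extended Formulations of Precedence Constrained Scheduling on a Single Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex relaxations for minimizing the sum of weighted completion times of $N$ precedence constrained jobs on one machine. Chekuri and Motwani proved that the linear ordering relaxation of Potts has integrality gap 2. We show that for every $\epsilon>0$ there is a $\sigma>0$ such that the gap is still at least $2-\epsilon$ at level $N^{\sigma}$ of the Lasserre hierarchy. We also show that in the worst case every linear relaxation with ratio $2-\epsilon$ needs $\exp(N^{\sigma})$ inequalities, provided that its constraints do not depend on the weights. For semidefinite relaxations whose constraints depend only on the precedence order, we prove a superpolynomial lower bound. No complexity assumption is used.

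## 1 Introduction

An instance of our problem consists of $N$ jobs and a partial order $\prec$ on them. Job $j$ has processing time $p_j$ and weight $w_j$. A schedule is a linear extension of $\prec$. Its cost is $\sum_j w_jC_j$, where $C_j$ is the total processing time of $j$ and the jobs placed before it. We seek a schedule of least cost, and we write OPT for that cost.

Ratio 2 has been achieved through linear programming by Hall et al. [16] and by Chudak and Hochbaum [11], and combinatorially by Chekuri and Motwani [10] and by Margot, Queyranne, and Wang [20]. No better constant is known. Chekuri and Motwani used bipartite expanders to prove that the linear ordering relaxation of Potts [23] has gap 2. They observed that the other formulations then known were also tight at 2, and suggested that progress would depend on understanding these expanding instances. This raises the question of whether a stronger relaxation can recognize the expansion and so beat the factor 2.

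Later work has been mostly about conditional hardness. Correa and Schulz [12] and Ambühl and Mastrolilli [1] showed that the problem is a special case of weighted vertex cover, up to an additive fixed cost. Ambühl et al. [2] excluded an approximation scheme unless NP has randomized subexponential algorithms. Bansal and Khot [3] excluded ratio $2-\epsilon$ under a strengthening of the Unique Games Conjecture. Recent preprints give NP-hardness of ratio $2-\epsilon$ for vertex cover [22] and for precedence constrained makespan on identical machines [30].

Unconditional factor 2 lower bounds for linear programs are known for vertex cover [9, 4]. They do not carry over to scheduling, because the fixed cost dominates in the known reduction from vertex cover [2]. For our problem we know of no earlier factor 2 lower bound for the Lasserre hierarchy or for general extended formulations.

We prove three such bounds. In each, $\epsilon>0$ is arbitrary and $\sigma>0$ depends on $\epsilon$.

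- Level $N^\sigma$ of the Lasserre hierarchy over Potts's formulation has gap at least $2-\epsilon$, with $\sigma=\epsilon^{O(1)}$ (Theorem 1 and Corollary 1).
- A linear relaxation with ratio $2-\epsilon$ needs $\exp(N^\sigma)$ inequalities, even if its constraints are tailored to the order and the processing times (Theorem 2). This model includes linear ordering, completion time, and time indexed formulations.
- A semidefinite relaxation with ratio $2-\epsilon$ cannot have polynomial size, if its constraints depend only on the order (Theorem 3).

Like the instances of [10], ours are bipartite expanders with the processing time on one side and the weight on the other. We build them from a random system of parity equations. Every assignment to the variables defines a feasible schedule, and a satisfying assignment would give a schedule of about half the optimal cost. There is no satisfying assignment, but the relaxations cannot prove this.

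We start from an observation of the kind used by Feige [13]. The literals made true by a satisfying assignment would meet a $3/4$ fraction of certain triples, while every actual set of half the literals meets nearly a $7/8$ fraction. Our main contribution is to amplify this small discrepancy to the full factor 2. We first express it as the failure of an $L_2$ inequality that is preserved under products. We then use tuples of rare conjunctions, as in the tribes function [5], and analyze them with an isoperimetric inequality of Talagrand [26] and Bobkov and Götze [6]. The passage from parity equations to lower bounds on relaxations relies on [15, 25, 27] for the hierarchy, on [8] for linear programs, and on [19] for semidefinite programs.

## 2 Preliminaries and Notation

Finite sets carry the uniform distribution unless we say otherwise. Densities and the norms $\|f\|_p=(\mathbf E|f|^p)^{1/p}$ refer to that distribution. The degree of a function on $\{0,1\}^n$ is the degree of its multilinear polynomial.

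Fix $n$ Boolean variables, and let $V$ be the set of their $2n$ literals.

**Definition 1** *An* equation *is an ordered triple of literals. It is satisfied if an even number of its entries are true. Its four* variants *are the triples obtained by negating an even number of entries. A* system *$\Psi$ is a list of $m=2000n$ equations, and $u_\Psi(x)$ is the fraction of them violated by the assignment $x$.*

If $x$ satisfies an equation, exactly one of its variants has no true entry. If $x$ violates it, every variant has a true entry. In a *random system* all $3m$ literals are chosen independently and uniformly.

**Definition 2** *A system is* mixing *if, for every $S\subseteq V$ of density $\alpha$, at most a fraction $(1-\alpha)^3+1/32$ of its $4m$ variants have no entry in $S$.*

**Lemma 1** *A random system is mixing with probability at least $1-e^{-2n}$.*

**Proof:** Fix $S$. For each equation consider the fraction of its variants that avoid $S$. These $m$ fractions are independent, lie in $[0,1]$, and have mean $(1-\alpha)^3$. By Hoeffding's inequality the condition fails for $S$ with probability at most $e^{-2m/1024}$. There are $4^n$ choices of $S$. □

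We use the following theorem of Grigoriev [15] and Schoenebeck [25]. There is a constant $c>0$ such that a random system $\Psi$, conditioned on each equation having three distinct variables, admits with probability $1-o(1)$ a linear functional $\tilde{\mathbf E}$ on the functions of degree at most $cn$ with

$$\tilde{\mathbf E}[1]=1,\qquad \tilde{\mathbf E}[f^2]\ge0\ \ (\deg f\le cn/2),\qquad \tilde{\mathbf E}[f\,u_\Psi]=0\ \ (\deg f\le cn-3).\tag{1}$$

The conditioning event has probability bounded away from zero. Hence, by Lemma 1, for every large $n$ some mixing system admits such a functional.

## 3 Two Expansion Inequalities

### 3.1 Blocks and boxes

Fix a system $\Psi$ and integers $q\ge3$ and $d\ge1$.

**Definition 3** *A* block *is a nonempty set of at most $q$ literals. A* random block *consists of*

- *$q$ independent uniform literals, with probability $25/93$;*
- *one uniform literal, with probability $52/93$;*
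- *the entries of a uniformly chosen variant of $\Psi$, with probability $16/93$.*

*A* term *is an element of $V^d$. It is true if all its entries are true. A* box *is a Cartesian product of $d$ blocks, and a* random box *is a product of $d$ independent random blocks.*

**Lemma 2** *Under an assignment $x$, a random box contains a true term with probability $\beta(u_\Psi(x))^d$, where*
$$\beta(u)=\frac{63-25\cdot2^{-q}+4u}{93}.$$

**Proof:** The three kinds of block contain a true literal with probabilities $1-2^{-q}$, $1/2$, and $(3+u)/4$. A box contains a true term exactly when each of its blocks contains a true literal. □

The true terms have density $2^{-d}$. For a satisfying assignment they would be met with probability at most $(63/93)^d$. The next lemma shows that in a mixing system every set of that density is met with probability at least about $(64/93)^d$. Let $\kappa=64\sqrt2/93<1$.

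**Lemma 3** *If $\Psi$ is mixing and $e$ is a random box, then every $f:V^d\to[0,1]$ satisfies*
$$\mathbf E\max_{y\in e}f(y)\ \ge\ \kappa^d\|f\|_2-\frac{2d}{\sqrt q}.$$

**Proof:** First let $d=1$, and let $f$ be the indicator of a set $S$ of density $\alpha$. If $\alpha<4/q$ the right side is negative. Otherwise $25(1-\alpha)^q\le25e^{-4}<1/2$, and so

$$\begin{aligned}
93\Pr[e\cap S\ne\emptyset]&\ge\left(25-\tfrac12\right)+52\alpha+16\left(1-(1-\alpha)^3-\tfrac1{32}\right)\\
&=32+64\alpha-16(2-\alpha)\left(\alpha-\tfrac12\right)^2.
\end{aligned}$$

With $z=\sqrt{2\alpha}$ the last expression equals
$$64z+2(z-1)^2\left(16-(4-z^2)(z+1)^2\right).$$
Since $(4-z^2)(z+1)^2\le2(4-z^2)(z^2+1)\le25/2$, this is at least $64z=93\kappa\sqrt\alpha$.

For $d=1$ and general $f$, let $S_t=\{y:f(y)>t\}$. The indicator case and the triangle inequality give
$$\mathbf E\max_{y\in e}f(y)=\int_0^1\Pr[e\cap S_t\neq\emptyset]\,dt\ \ge\ \kappa\int_0^1\|1_{S_t}\|_2\,dt-\frac2{\sqrt q}\ \ge\ \kappa\|f\|_2-\frac2{\sqrt q}.$$

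For $d>1$ write $e=e_1\times e'$, where $e_1$ is the first block. Let $g(y_1)=\|f(y_1,\cdot)\|_2$. Then $g$ takes values in $[0,1]$ and $\|g\|_2=\|f\|_2$. By induction,
$$\mathbf E\max_{y\in e}f(y)\ \ge\ \mathbf E_{e_1}\max_{y_1\in e_1}\mathbf E_{e'}\max_{y'\in e'}f(y_1,y')\ \ge\ \kappa^{d-1}\,\mathbf E\max_{y_1\in e_1}g(y_1)-\frac{2(d-1)}{\sqrt q}.$$
The case $d=1$, applied to $g$, finishes the proof. □

### 3.2 An isoperimetric inequality

Let $\Omega$ be a finite set. For $T\in\Omega^R$, let $T^{j\leftarrow y}$ be $T$ with its $j$th entry replaced by $y$. The next lemma is the form of Talagrand's inequality [26] due to Bobkov and Götze [6]. We include its short proof.

**Lemma 4** *Let $U\subseteq\Omega^R$ have density $\mu$. Put $s(T)=\sum_{j=1}^R\Pr_y[T^{j\leftarrow y}\in U]$ for $T\notin U$, and $s(T)=0$ for $T\in U$. Then $\mathbf E\sqrt{s}\ge\mu(1-\mu)$.*

**Proof:** Let $\phi(z)=z(1-z)$. For $f:\Omega^R\to[0,1]$ let
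$$D_jf(T)=\left(\mathbf E_y\left(f(T)-f(T^{j\leftarrow y})\right)_+^2\right)^{1/2}.$$
We prove by induction on $R$ that
$$\phi(\mathbf Ef)\le\mathbf E\sqrt{\phi(f)^2+\textstyle\sum_j(D_jf)^2}.\tag{2}$$
The lemma is the case $f=1-1_U$.

Let $R=1$. Since $D_1f\le f$, we have $2\phi(f)+(D_1f)^2\le2f-f^2\le1$. Squaring then shows that
$$\sqrt{\phi(f)^2+(D_1f)^2}\ \ge\ \phi(f)+(D_1f)^2.$$
The right side has expectation $\mathbf E\phi(f)+\operatorname{Var}f=\phi(\mathbf Ef)$.

For $R>1$, let $\mathbf E'$ average over the first $R-1$ entries, and put $g=\mathbf E'f$. The induction hypothesis gives $\phi(g)\le\mathbf E'\sqrt{\phi(f)^2+\sum_{j<R}(D_jf)^2}$, and convexity gives $D_Rg\le\mathbf E'D_Rf$. By the triangle inequality in the plane,
$$\sqrt{\phi(g)^2+(D_Rg)^2}\ \le\ \mathbf E'\sqrt{\phi(f)^2+\textstyle\sum_{j\le R}(D_jf)^2}.$$
Averaging over the last entry and applying the case $R=1$ to $g$ proves (2). □

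## 4 The Scheduling Instances

Fix $0<\epsilon\le1/10$. Let $L=\lceil\ln(2/\epsilon)\rceil$, and let $d$ be the least integer with $(127/128)^d\le\epsilon^2/(4L^{3/2})$. Set
$$R=2^dL,\qquad \gamma=\frac{\epsilon\kappa^d}{\sqrt R}=\frac{\epsilon}{\sqrt L}\left(\frac{64}{93}\right)^d,\qquad k=\lceil L/\gamma\rceil,\qquad q=\left\lceil\left(\frac{4d}{\epsilon\gamma}\right)^2\right\rceil.$$
Then $d=O(\log(1/\epsilon))$, and $R$, $k$, and $q$ are at most $\epsilon^{-O(1)}$. Using $k\le2L/\gamma$ for the last inequality, we have
$$(1-\gamma)^k\le\frac\epsilon2,\qquad\frac{2d}{\sqrt q}\le\frac{\epsilon\gamma}2,\qquad k\left(\frac{63.5}{93}\right)^d\le\frac\epsilon2.\tag{3}$$

**Definition 4** *The order $P_n$ has two kinds of jobs. A* source *is a sequence $a=(a_1,\dots,a_R)$ of terms, and $A$ denotes the set of sources. A* sink *$b=(T;e_1,\dots,e_k)$ consists of a sequence $T$ of $R$ terms and $k$ boxes. We put $a\prec b$ if*
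$$a_j\in\{T_j\}\cup e_1\cup\dots\cup e_k\qquad\text{for all }1\le j\le R.$$
*There are no other precedence constraints.*

**Definition 5** *For a system $\Psi$, the instance $I_\Psi$ has order $P_n$. Sources have processing time 1 and weight 0. Sinks have processing time 0. The weight of a sink is the probability of obtaining it when $T$ is uniform and $e_1,\dots,e_k$ are random boxes, all independent.*

Only the weights depend on $\Psi$. We first show that $I_\Psi$ is a strong expander.

**Lemma 5** *Let $\Psi$ be mixing, and let $U\subseteq A$ have density at least $\epsilon$. The sinks with a predecessor in $U$ have total weight at least $1-\epsilon$.*

**Proof:** Reveal the random boxes one at a time. Let $U_0=U$, and let
$$U_i=U_{i-1}\cup\{T:\ T^{j\leftarrow y}\in U_{i-1}\text{ for some }j\text{ and some }y\in e_i\}.$$
By induction, for every $T\in U_i$ there is an $a\in U$ with $a_j\in\{T_j\}\cup e_1\cup\dots\cup e_i$ for all $j$. Thus the weight in question is at least $\mathbf E\mu_k$, where $\mu_i$ is the density of $U_i$.

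Fix $e_1,\dots,e_{i-1}$, and let $s$ be the function of Lemma 4 for $U_{i-1}$. For $T\notin U_{i-1}$, the terms $y$ such that $T^{j\leftarrow y}\in U_{i-1}$ for some $j$ form a set of density at least $s(T)/R$. By Lemma 3 and (3), the box $e_i$ meets this set with probability at least $\kappa^d\sqrt{s(T)/R}-\epsilon\gamma/2$. Averaging over $T$, and using Lemma 4 and $\mu_{i-1}\ge\epsilon$, we get
$$\mathbf E_{e_i}[\mu_i]-\mu_{i-1}\ \ge\ \frac{\kappa^d}{\sqrt R}\,\mu_{i-1}(1-\mu_{i-1})-\frac{\epsilon\gamma}2\ \ge\ \gamma(1-\mu_{i-1})-\frac{\epsilon\gamma}2.$$
Therefore $\mathbf E[1-\mu_i]\le(1-\gamma)\mathbf E[1-\mu_{i-1}]+\epsilon\gamma/2$. Iterating gives $\mathbf E[1-\mu_k]\le(1-\gamma)^k+\epsilon/2\le\epsilon$. □

**Lemma 6** *If $\Psi$ is mixing, every schedule for $I_\Psi$ costs at least $(1-\epsilon)^2|A|$.*

**Proof:** Let $U$ consist of the last $\lceil\epsilon|A|\rceil$ sources in the schedule. A sink with a predecessor in $U$ completes no earlier than $|A|-|U|+1\ge(1-\epsilon)|A|$. Now apply Lemma 5. □

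Next we turn an arbitrary assignment $x$ into a schedule $\pi_x$. The *key* of a sequence of $R$ terms is the vector in $\{0,1\}^R$ of their truth values. A sink $(T;e_1,\dots,e_k)$ is *late* if one of its boxes contains a true term. Otherwise its key is the key of $T$.

The schedule $\pi_x$ lists the sources and the sinks that are not late in increasing lexicographic order of keys. Among equal keys, sources come first. The late sinks are placed at the end. All remaining ties are broken by a fixed numbering of the jobs. Note that $\pi_x$ does not depend on $\Psi$.

**Lemma 7** *For every $x$ the schedule $\pi_x$ is feasible. The relative order of any two jobs in $\pi_x$ depends on at most $K=2d(R+kq)$ variables. There is a polynomial $h$ of degree at most $dk$, depending only on $\epsilon$, such that $\pi_x$ costs exactly $h(u_\Psi(x))\,|A|$ in $I_\Psi$. It satisfies $h\le1$ on $[0,1]$ and $h\le1/2+\epsilon$ on $[0,1/8]$.*

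**Proof:** Suppose that $a\prec b=(T;e_1,\dots,e_k)$ and $b$ is not late. If $a_j$ is true, it lies in none of the boxes, so $a_j=T_j$. Hence the key of $a$ is at most the key of $b$ in every coordinate, and $a$ is scheduled first. Late sinks follow all sources. This proves feasibility.

The key of a job, and whether it is late, are determined by the at most $d(R+kq)$ literals appearing in it. This proves the second claim.

Let $\tau$ be the probability that two independent uniform sources have equal keys. For every $x$,
$$\tau=\left(1-2^{1-d}(1-2^{-d})\right)^R\le(1-2^{-d})^R\le\epsilon/2.$$
By symmetry, a uniform source has key at most that of an independent uniform $T$ with probability $(1+\tau)/2$. By Lemma 2, a random sink is not late with probability $Z(u)=(1-\beta(u)^d)^k$, where $u=u_\Psi(x)$, and this event is independent of $T$. The cost of $\pi_x$ is therefore $|A|$ times
$$h(u)=1-Z(u)+Z(u)\,\frac{1+\tau}2.$$
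Clearly $h\le1$ on $[0,1]$. For $u\le1/8$ we have $\beta(u)\le63.5/93$, so (3) gives $1-Z(u)\le k\beta(u)^d\le\epsilon/2$. Hence $h(u)\le1/2+\epsilon$. □

## 5 Integrality Gap of the Lasserre Hierarchy

Potts's formulation [23] has a variable $\delta_{ij}$ for each ordered pair of distinct jobs, equal to 1 when $i$ comes before $j$. It minimizes $\sum_jw_j(p_j+\sum_{i\ne j}\delta_{ij}p_i)$ subject to
$$\delta_{ij}+\delta_{ji}-1=0,\qquad\delta_{ij}-1=0\ \ (i\prec j),\qquad\delta_{ij}^2-\delta_{ij}=0,\tag{4}$$
$$1+\delta_{il}-\delta_{ij}-\delta_{jl}\ge0,\qquad\delta_{ij}\ge0.\tag{5}$$

A solution at *level $t$* of the Lasserre hierarchy [18] is a linear functional $\mathcal L$ on polynomials in $\delta$ of degree at most $2t+2$. It must satisfy $\mathcal L(1)=1$, and the following conditions for every polynomial $f$ for which the degrees allow it:

- $\mathcal L(f^2)\ge0$;
- $\mathcal L(fg)=0$ for each left side $g$ in (4);
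- $\mathcal L(f^2g)\ge0$ for each left side $g$ in (5).

Its value is $\mathcal L$ applied to the objective.

**Theorem 1** *There is an absolute constant $c_1$ with the following property. For every $0<\epsilon\le1/10$ and every integer $n\ge\epsilon^{-c_1}$, there is an instance with at most $n^{\epsilon^{-c_1}}$ jobs on which level $\lfloor\sqrt n\rfloor$ has integrality gap at least $2-8\epsilon$. Its order is bipartite, and every job has $(p_j,w_j)\in\{(1,0),(0,1)\}$.*

**Proof:** Let $t=\lfloor\sqrt n\rfloor$. For a large enough $c_1$ we have $(2t+8)K\le cn$, and there is a mixing system $\Psi$ with a functional $\tilde{\mathbf E}$ satisfying (1). Let $\delta(x)$ be the ordering vector of $\pi_x$. By Lemma 7, each of its coordinates has degree at most $K$. We may therefore define
$$\mathcal L(f)=\tilde{\mathbf E}[f(\delta(x))].$$

Then $\mathcal L(1)=1$ and $\mathcal L(f^2)\ge0$. Every $\pi_x$ is feasible, so each left side in (4) becomes the zero function of $x$. Each left side $g$ in (5) becomes a nonnegative function of at most $3K$ variables, and hence the square of a function of degree at most $3K$. It follows that $\mathcal L(f^2g)\ge0$. Thus $\mathcal L$ is a solution at level $t$ for $I_\Psi$.

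Its value is $|A|\,\tilde{\mathbf E}[h(u_\Psi)]$. The difference $h(u_\Psi)-h(0)$ is $u_\Psi$ times a function of degree at most $3dk\le K$. By (1), the value equals $h(0)|A|\le(1/2+\epsilon)|A|$. Lemma 6 now shows that the gap is at least
$$\frac{(1-\epsilon)^2}{1/2+\epsilon}\ \ge\ 2-8\epsilon.$$

All sink weights are integer multiples of $1/H$, where $H=(2n)^{dR}(372m(2n)^q)^{dk}$. Replace a sink of weight $i/H$ by $i$ copies of weight 1. Lemmas 6 and 7 remain valid with all costs multiplied by $H$, and so does the argument above. The resulting instance has $|A|+H\le n^{\epsilon^{-c_1}}$ jobs. □

**Corollary 1** *For every $0<\epsilon\le1/2$ there is a $\sigma=\epsilon^{O(1)}$ such that, for all large $N$, level $\lfloor N^\sigma\rfloor$ has gap at least $2-\epsilon$ on some instance with at most $N$ jobs. Also, level $2^{\Omega(\sqrt{\log N})}$ has gap at least $2-(\log N)^{-\Omega(1)}$ on some instance with at most $N$ jobs.*

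**Proof:** Apply Theorem 1 with parameter $\epsilon'$ and $n=\lfloor N^{(\epsilon')^{c_1}}\rfloor$. Take $\epsilon'=\epsilon/8$ for the first claim and $\epsilon'=(\log_2N)^{-1/(2c_1)}$ for the second. □

## 6 Arbitrary Linear and Semidefinite Relaxations

We now allow any choice of variables and constraints.

**Definition 6** *Fix a precedence order and a family $\mathcal F$ of pairs $(p,w)$. A* formulation *consists of a convex region $Y$, a point $y_\pi\in Y$ for each schedule $\pi$, and an affine function $\ell_{p,w}$ for each $(p,w)\in\mathcal F$, such that $\ell_{p,w}(y_\pi)$ is the cost of $\pi$. It has* ratio $\rho$ *if $\ell_{p,w}\ge\mathrm{OPT}(p,w)/\rho$ on $Y$ for all $(p,w)\in\mathcal F$.*

*The formulation is* linear of size $r$ *if $Y$ is defined by $r$ linear inequalities and any number of linear equations. It is* semidefinite of size $r$ *if $Y$ is an affine slice of the cone of $r\times r$ positive semidefinite matrices.*

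The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that sum to it. Its *psd rank* is the least $r$ for which its entries can be written as $\operatorname{tr}(X_iX'_j)$, with positive semidefinite $r\times r$ matrices $X_i$ and $X'_j$. Both ranks are subadditive, and the psd rank is at most the nonnegative rank.

We use the factorization theorem of Yannakakis [29], in the form given in [7]. Suppose that a linear (semidefinite) formulation of size $r$ satisfies $\ell_{p,w}\ge\theta_{p,w}$ on $Y$ for certain pairs $(p,w)$. Then the matrix with these pairs as rows, schedules as columns, and entries $\ell_{p,w}(y_\pi)-\theta_{p,w}$ has nonnegative (psd) rank at most $r+1$.

We also need systems $\Psi$ on a subset $W$ of the $n$ variables. For these, Definitions 1, 2, and 5 are read with $W$ as the set of variables. We regard $I_\Psi$ as an instance on $P_n$ by setting $p_j=w_j=0$ for every job that mentions a variable outside $W$. Lemmas 6 and 7 then hold with $A$ replaced by the set $A_W$ of sources over $W$.

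**Lemma 8** *Fix $0<\epsilon<1/16$, and let $\mathcal S$ be a collection of mixing systems, each on a subset of the $n$ variables. Suppose that a linear (semidefinite) formulation of size $r$ for $P_n$ has ratio $2-16\epsilon$ on the instances $I_\Psi$ with $\Psi\in\mathcal S$. Then the matrix*
$$M(\Psi,x)=u_\Psi(x)-\epsilon/16,\qquad\Psi\in\mathcal S,\ x\in\{0,1\}^n,$$
*has nonnegative (psd) rank at most $r+n^{c_2}$ for all large $n$, where $c_2$ depends only on $\epsilon$.*

**Proof:** Let $\theta=1/2+2\epsilon$. Since $(1-\epsilon)^2/(2-16\epsilon)\ge\theta$, Lemma 6 shows that the objective for $I_\Psi$ is at least $\theta|A_W|$ on $Y$. Apply the factorization theorem to the schedules $\pi_x$. By Lemma 7, the matrix $h(u_\Psi(x))-\theta$ has the relevant rank at most $r+1$.

Consider the polynomial
$$g(u)=u-\frac\epsilon{16}-\frac{h(u)-\theta}8.$$
On $[0,1/8]$ it is at least $\epsilon/16$. On $[1/8,1]$ it is at least $1/8-\epsilon/16-1/16>0$. By Bernstein's theorem (see [24]), a polynomial that is positive on $[0,1]$ is a nonnegative combination of the polynomials $u^j(1-u)^{s-j}$, $0\le j\le s$, for some $s$. For $g$, this $s$ depends only on $\epsilon$.

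The matrices $u_\Psi(x)$ and $1-u_\Psi(x)$ each have nonnegative rank at most $(2n)^3$, with one summand for each possible equation. Nonnegative rank is submultiplicative under entrywise products. Hence $g(u_\Psi(x))$ has nonnegative rank at most $(s+1)(2n)^{3s}$. The lemma follows from $M=g(u_\Psi(x))+(h(u_\Psi(x))-\theta)/8$. □

Every mixing system has $u_\Psi(x)\ge3/8$ for all $x$. To see this, apply Definition 2 to the set of true literals, which gives $(1-u_\Psi(x))/4\le1/8+1/32$. In particular, $M$ is a nonnegative matrix.

### 6.1 Linear programs

To keep the processing times fixed, we use only systems on all $n$ variables. The rank bound that we need is a version of the theorem of Brown-Cohen and Raghavendra [8] on random constraints. We prove it for completeness, following their method and using the decomposition technique of Göös et al. [14].

**Lemma 9** *Fix $0<\lambda<3/8$. The matrix $u_\Psi(x)-\lambda$, whose rows are all mixing systems on the full set of $n$ variables, has nonnegative rank $2^{\Omega(n^{1/7})}$.*

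**Proof:** Let $\Psi$ be a random system and $x$ an independent uniform assignment. Put $\xi_j=1$ if $x$ satisfies equation $j$, and $\xi_j=-1$ otherwise. For a set $B$ of positions in the list, let $\xi_B=\prod_{j\in B}\xi_j$, and let $\Psi_B$ denote the equations in those positions. Define
$$D=2\lceil n^{1/7}\rceil,\qquad \Lambda=\sum_{|B|\le D}\xi_B.$$
We claim that for large $n$, every set $\mathcal A$ of systems and every $f:\{0,1\}^n\to[0,1]$ satisfy
$$\mathbf E[1_{\mathcal A}(\Psi)f(x)\Lambda]\ \ge\ -3\cdot2^{-D/4}.\tag{6}$$

We first deduce the lemma from (6). For fixed $x$ the $\xi_j$ are independent uniform signs, and $u_\Psi(x)=\frac12-\frac1{2m}\sum_j\xi_j$. Hence $\mathbf E[(u_\Psi(x)-\lambda)\Lambda]=-\lambda$. Replacing the rows of non-mixing systems by zeros changes this expectation by at most $e^{-2n}(m+1)^D=o(1)$.

Suppose that the resulting matrix equals $\sum_{i\le r}g_i(\Psi)f_i(x)$ with nonnegative factors. Its entries are at most 1, so we can rescale all factors to take values in $[0,1]$. Each $g_i$ is then an average of indicators of its level sets. By (6), $3r\,2^{-D/4}\ge\lambda-o(1)$, as required.

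The proof of (6) has three steps.

*A Fourier estimate.* Let $p=1+1/D$. We show that every real function $g(x)$ and every set $B$ of size $t$, where $1\le t\le D$, satisfy
$$\mathbf E_\Psi\big|\mathbf E_x[g\,\xi_B]\big|\le\left(108D^3n^{-3/2}\right)^t\|g\|_p.\tag{7}$$

The inner expectation is $\pm\hat g(S)$, where $\hat g$ denotes the Fourier transform and $S$ is the set of variables occurring an odd number of times in $\Psi_B$. If $|S|=s$, then at least $(3t-s)/2$ of the $3t$ variable choices repeat an earlier choice. This has probability at most $(9D^2/n)^{(3t-s)/2}$.

Given its size, $S$ is uniformly distributed. The hypercontractive inequality [21] states that $\sum_S(p-1)^{|S|}\hat g(S)^2\le\|g\|_p^2$. So the average of $|\hat g(S)|$ over sets of size $s$ is at most
$$D^{s/2}\binom ns^{-1/2}\|g\|_p\le(3D^2/n)^{s/2}\|g\|_p.$$
Summing over the $3t+1\le4^t$ values of $s$ gives (7).

*Decomposing $\mathcal A$.* Let $Q=(2n)^3$ be the number of possible equations. We remove pieces from $\mathcal A$ as long as the remaining set $\mathcal A'$ has probability at least $2^{-D/2}$. To find the next piece, choose a largest set $F$ of positions for which some list $v$ satisfies
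$$\Pr[\Psi_F=v\mid\mathcal A']\ge(2/Q)^{|F|}.$$
The empty set qualifies, and the lower bound on $\Pr[\mathcal A']$ forces $|F|\le D/2$. The piece is $\mathcal A'\cap\{\Psi_F=v\}$. By the maximality of $F$, for every $B$ disjoint from $F$, each value of $\Psi_B$ has probability at most $(2/Q)^{|B|}$ conditioned on the piece.

*Estimating the contributions.* Fix a piece. On it, the functions
$$f_t=f\sum_{B\subseteq F,\ |B|\le D-t}\xi_B\qquad(0\le t\le D)$$
depend only on $x$, and $|f_t|\le2^{D/2}$. Moreover $f\Lambda=\sum_Bf_{|B|}\,\xi_B$, where $B$ ranges over sets of at most $D$ positions outside $F$.

For $t\le D/2$ we have $f_t=f_0=f\prod_{j\in F}(1+\xi_j)\ge0$. Let $\mu=\mathbf Ef_0$. Then
$$\|f_0\|_p\le\mu^{D/(D+1)}\left(2^{D/2}\right)^{1/(D+1)}\le2\mu+2^{-D/2},$$
where the second inequality follows by considering the cases $\mu\ge2^{-D/2-1}$ and $\mu<2^{-D/2-1}$.

For large $n$ we have $2m\cdot108D^3n^{-3/2}\le1/4$. There are at most $m^t$ sets $B$ of size $t$. By (7) and the bound on the conditional law of $\Psi_B$, the expectation of $f\Lambda$ conditioned on the piece is at least
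$$\mu-\sum_{1\le t\le D/2}4^{-t}\left(2\mu+2^{-D/2}\right)-\sum_{t>D/2}4^{-t}\,2^{D/2}\ \ge\ -2^{-D/2}.$$

It remains to treat the final set $\mathcal A'$, whose probability is below $2^{-D/2}$. Let $G(\Psi)=\mathbf E_x[f\Lambda]$. For independent uniform assignments $x$ and $x'$ at Hamming distance $\Delta$, let $\omega=1-2\Delta/n$. The product $\xi_B(\Psi,x)\,\xi_{B'}(\Psi,x')$ has mean $\omega^{3|B|}$ over $\Psi$ if $B=B'$, and mean zero otherwise. Khintchine's inequality gives $\mathbf E|\omega|^{3t}\le(3t/n)^{3t/2}$. Hence, for large $n$,
$$\mathbf E[G^2]\le\sum_{t=0}^D\left(m(3D/n)^{3/2}\right)^t\le2.$$
By the Cauchy–Schwarz inequality, $\mathcal A'$ contributes at least $-\sqrt2\cdot2^{-D/4}$. Adding the contributions of the pieces proves (6). □

**Theorem 2** *For every $\epsilon\in(0,1)$ there is a $\sigma>0$ such that the following holds for all large $N$. There are a bipartite order on at most $N$ jobs and fixed processing times in $\{0,1\}$ for which every linear formulation with ratio $2-\epsilon$ for all nonnegative weights has size at least $\exp(N^\sigma)$.*

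**Proof:** Build $P_n$ with parameter $\epsilon/16$. It has $n^{O_\epsilon(1)}$ jobs, so we can take $n=N^{\Omega_\epsilon(1)}$. Give sources processing time 1 and sinks processing time 0. Let $\mathcal S$ consist of all mixing systems on the full set of variables. Every $I_\Psi$ with $\Psi\in\mathcal S$ has these processing times. By Lemmas 8 and 9, the size of the formulation is at least $2^{\Omega(n^{1/7})}-n^{c_2}$. □

### 6.2 Semidefinite programs

We use a theorem of Lee, Raghavendra, and Steurer [19]. Fix a nonnegative function $f$ on $\{0,1\}^{n_0}$ that is not a sum of squares of functions of degree at most $t$. Consider the matrix with entries $f(x_W)$, whose rows are the sets $W$ of $n_0$ out of $n$ variables and whose columns are the assignments $x\in\{0,1\}^n$. As $n\to\infty$, its psd rank is $\Omega((n/\log n)^{(t-1)/4})$.

**Theorem 3** *For every $\epsilon\in(0,1)$ and every constant $c_3$, the following holds for all large $N$. There is a bipartite order on at most $N$ jobs for which every semidefinite formulation with ratio $2-\epsilon$, for all processing times in $\{0,1\}$ and all nonnegative weights, has size greater than $N^{c_3}$.*

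**Proof:** Choose $P_n$ as in Theorem 2. Let $n_0$ be a large constant, and let $\Psi_0$ be a mixing system on $n_0$ variables with a functional satisfying (1). The function $f=u_{\Psi_0}-\epsilon/256$ is nonnegative, and $\tilde{\mathbf E}[f]<0$. So $f$ is not a sum of squares of functions of degree at most $cn_0/2$.

Let $\mathcal S$ contain one copy of $\Psi_0$ on each set of $n_0$ variables. The matrix of Lemma 8 is then $f(x_W)$. Hence the formulation has size at least $n^{\Omega(n_0)}-n^{c_2}$. Neither $c_2$ nor the exponent relating $n$ to $N$ depends on $n_0$, so a large enough $n_0$ proves the theorem. □

## 7 Conclusions

Expanding precedence graphs force a gap of 2 well beyond the linear ordering relaxation. The expansion in Lemma 5 makes every schedule nearly as expensive as the worst one, and none of the relaxations studied here can certify that expansion.

For fixed $\epsilon$, the instance $I_\Psi$ can be built in polynomial time. By Lemmas 1, 6, and 7, a polynomial time algorithm with a constant ratio below 2 would therefore distinguish random systems from systems in which $7/8$ of the equations can be satisfied. We do not prove NP-hardness.

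Two limitations remain. First, our exponent $\sigma$ tends to zero with $\epsilon$. We do not know whether, for every fixed $\sigma>0$, level $N^\sigma$ achieves some constant ratio below 2. Second, Theorem 3 is only superpolynomial, and it does not let the constraints depend on the processing times. Kothari and Lin [17] and the preprint [28] have recently obtained exponential lower bounds for semidefinite relaxations of constraint satisfaction problems. Lemma 8 would turn such a bound for a matrix whose rows are mixing systems into an $\exp(N^\sigma)$ bound for scheduling.

## References

[1] C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 53:488–503 (2009).

[2] C. Ambühl, M. Mastrolilli, N. Mutsanas, and O. Svensson. On the approximability of single-machine scheduling with precedence constraints. *Math. of Operations Research*, 36:653–669 (2011).

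[3] N. Bansal and S. Khot. Optimal long code test with one free bit. In *Proceedings of FOCS*, 2009.

[4] A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. In *Proceedings of FOCS*, 2015.

[5] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of FOCS*, 1985.

[6] S. G. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields*, 114:245–277 (1999).

[7] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *Proceedings of STOC*, 2015.

[8] J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. In *Proceedings of SODA*, 2020.

[9] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. In *Proceedings of STOC*, 2009.

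[10] C. Chekuri and R. Motwani. Precedence constrained scheduling to minimize sum of weighted completion times on a single machine. *Discrete Applied Mathematics*, 98:29–38 (1999).

[11] F. Chudak and D. Hochbaum. A half-integral linear programming relaxation for scheduling precedence-constrained jobs on a single machine. *Operations Research Letters*, 25:199–204 (1999).

[12] J. R. Correa and A. S. Schulz. Single-machine scheduling with precedence constraints. *Math. of Operations Research*, 30:1005–1021 (2005).

[13] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869 (2016).

[15] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622 (2001).

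[16] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Math. of Operations Research*, 22:513–544 (1997).

[17] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).

[18] J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *Proceedings of IPCO*, 2001.

[19] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[20] F. Margot, M. Queyranne, and Y. Wang. Decompositions, network flows, and a precedence constrained single-machine scheduling problem. *Operations Research*, 51:981–992 (2003).

[21] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press (2014).

[22] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math (2026).

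[23] C. N. Potts. An algorithm for the single machine sequencing problem with precedence constraints. *Math. Prog. Stud.*, 13:78–87 (1980).

[24] V. Powers and B. Reznick. Polynomials that are positive on an interval. *Transactions of the AMS*, 352:4677–4692 (2000).

[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.

[26] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3:295–314 (1993).

[27] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *Proceedings of STOC*, 2009.

[28] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.

[29] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466 (1991).

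[30] The approximation threshold for moldable precedence scheduling. Preprint, arXiv:2612.48269.
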